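\documentclass{article}
\usepackage[letterpaper, left=1in, right=1in, top=0.9in, bottom=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage[colorlinks,breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Asymptotics of the Best MMS Approximation\\ Under Additive Leveled Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the division of $m$ indivisible goods among $n$ agents whose valuations are additive and leveled, so that more goods are always better than fewer. Let $k=\lfloor m/n\rfloor$. Afshinmehr, Kazemi and Mehlhorn proved that some EFX allocation gives every agent a $\frac{k}{k+1}$ fraction of her maximin-share (MMS). We show that, for $n\ge4$ and $k\ge3$, the best fraction that can be guaranteed is $1-\varepsilon$, where
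\[
\Omega\Big(\frac{1}{k\,n^{160/k}\log^2 n}\Big)\le\varepsilon\le O\Big(\frac{1}{k\,n^{1/(40k)}\log^2 n}\Big).
\]
In this range, the optimal ratio is therefore $1-\Theta(1/(k\log^2n))$ whenever $k\ge\ln n$, and $1-n^{-\Theta(1)}$ for each fixed $k$. We also prove the explicit ratio $1-\frac1{4k}$ for all $n$ and $k\ge3$, and exact MMS for $k\le2$. All these guarantees are met by allocations that are EFX and Pareto optimal. The results concern existence.
\end{abstract}

\section{Introduction}

When goods cannot be divided, neither envy-freeness nor proportionality can be promised, and one has to settle for relaxations. Two of the main ones are \emph{envy-freeness-up-to-any-good (EFX)}~\cite{CKM} and the \emph{maximin-share (MMS)}~\cite{Budish}. The first asks that envy disappear once any good is removed from the envied bundle. The second is the value an agent can secure by cutting the goods into $n$ bundles and taking the worst.

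This paper concerns additive valuations that are \emph{leveled}: of two bundles of different sizes, the larger is worth more. With $m$ goods and $k=\lfloor m/n\rfloor$, Afshinmehr, Kazemi and Mehlhorn~\cite{AKM} showed that the EFX algorithm of Christodoulou and Christoforidis~\cite{CC} is $\frac{k}{k+1}$-MMS for such valuations. This bound lets an agent lose about the value of one good. We ask how much of that loss is necessary.

\subsection{Our Contribution}

Let $\varepsilon(n,k)$ be the least $\varepsilon\ge0$ such that every additive leveled instance with $n$ agents and $\lfloor m/n\rfloor=k$ has a $(1-\varepsilon)$-MMS allocation.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $n\ge4$ and $k\ge3$,
\[
\frac{\kappa_1}{k\,n^{160/k}\ln^2n}\;\le\;\varepsilon(n,k)\;\le\;\frac{\kappa_2}{k\,n^{1/(40k)}\ln^2n}.
\]
Moreover, for every $n$, we have $\varepsilon(n,k)\le\frac1{4k}$ if $k\ge3$ and $\varepsilon(n,k)=0$ if $k\le2$. Each upper bound is met by an allocation that is also EFX and Pareto optimal.
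\end{theorem}

If $k\ge\ln n$, then $n^{1/k}\le e$, so the two sides agree up to a constant factor. The unavoidable loss is then a $\Theta(1/\log^2n)$ fraction of one good. For fixed $k\ge3$, it is polynomially small in $n$, but not zero. The explicit bounds improve on $\frac{k}{k+1}$ for every $n$ and $k$, and they give $\frac{11}{12}$-MMS for all additive leveled instances.

\subsection{Related Work}

We mention the results closest to ours and the sources of our tools. See~\cite{survey} for a broader account.

\textbf{EFX.} EFX allocations exist for three additive agents~\cite{CGM}, but they need not exist for general monotone valuations~\cite{noEFX}.

\textbf{MMS.} Exact MMS allocations can fail to exist for additive valuations~\cite{KPW,FST}. A ratio of $7/9$ is always attainable~\cite{HZ}. For three agents, general additive guarantees are stronger~\cite{FN,three}, and they can match or exceed our explicit ratio when $k$ is small. Feige and Grinberg~\cite{FG1} and Lin et al.~\cite{Lin} showed that the optimal additive ratio tends to $1$ as $n$ grows. Ezra and Garbuz~\cite{EG} proved that a loss of $\Omega(1/\log^2n)$ is unavoidable, and Feige and Grinberg~\cite{FG2} raised this to $\Omega(1/\log n)$. Thus no guarantee valid for all additive instances can reach the rate in Theorem~\ref{thm:main}.

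\textbf{Leveled Valuations.} EFX allocations exist for additive leveled valuations~\cite{Gafni} and for all leveled valuations~\cite{CC}. The latter paper also gives exact MMS for $m<2n$. Its revised version shows that, in the additive leveled case, every allocation with bundle sizes $k$ and $k+1$ is $\frac{k-1}{k}$-MMS. The ratio $\frac{k}{k+1}$ of~\cite{AKM} is the best earlier bound specific to this class that we know of.

\textbf{Techniques.} We use the ordering reduction of Bouveret and Lema\^itre~\cite{BL}. After this reduction, the case $k=2$ is the pairing argument of Hummel and Hetland~\cite{HH}. Our first counter-example follows the row and column constructions of~\cite{KPW,FST}. The second adapts the construction of Ezra and Garbuz~\cite{EG}. The code, the matched pairs and the two special bundles are theirs. We replace their large goods by goods of below-average value, and we vary the alphabet of the code to obtain the dependence on $k$.

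For the asymptotic guarantee, we use Feige's counting argument with popular bundles~\cite{Feige}, the rounding of Shmoys and Tardos~\cite{ST}, and a forest argument in the spirit of~\cite{LST}. Splitting an interval at a tight majorization constraint is familiar from information design~\cite{KMS,CS}. Our main step is to show that every agent has a nearly optimal partition in which each bundle has a short description.

\section{Models and Preliminaries}

We fix the notation and then restate the problem in terms of ordered sequences.

\textbf{Model.} There is a set $M$ of $m$ goods and a set $N=[n]=\{1,\dots,n\}$ of agents. Agent $i$ has a valuation $V_i$. We write $m=kn+r$ with $0\le r<n$. For a real function $f$ on a finite set, we put $f(S)=\sum_{x\in S}f(x)$, $f^+=\max(f,0)$ and $f^-=\max(-f,0)$.

\textbf{Valuation functions.} All valuations belong to the following class.

\begin{definition}
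A valuation $V$ is additive leveled if $V(S)=\sum_{g\in S}V(g)$ for all $S\subseteq M$, and $V(S)>V(T)$ whenever $|S|>|T|$.
\end{definition}

\begin{lemma}\label{lem:normal}
An additive valuation $V$ is leveled if and only if $\sum_{g\in M}|V(g)-c|<c$ for some $c>0$.
\end{lemma}

\begin{proof}
If the inequality holds and $|S|>|T|$, then $V(S)-V(T)\ge c-\sum_{g\in S\triangle T}|V(g)-c|>0$. Conversely, sort the goods by decreasing value, put $t=\lfloor (m-1)/2\rfloor$, and let $c$ be the value of good $t+1$. Let $T$ be the first $t$ goods and $S$ the last $t+1$. These sets are disjoint and cover all goods except possibly good $t+1$. Hence $0<V(S)-V(T)=c-\sum_g|V(g)-c|$.
\end{proof}

We scale every valuation so that $c=1$.

\textbf{Allocation.} An allocation $B=(B_1,\dots,B_n)$ is a partition of $M$ in which agent $i$ receives $B_i$. It is \emph{Pareto optimal} if no allocation makes some agent better off and none worse off.

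\textbf{Fairness notions.} We use one envy-based and one share-based notion.

\begin{definition}
An allocation $B$ is EFX if $V_i(B_i)\ge V_i(B_j\setminus\{g\})$ for all agents $i,j$ and all $g\in B_j$.
\end{definition}

\begin{definition}
The maximin-share of agent $i$ is $\mu_i=\max_B\min_jV_i(B_j)$, where $B$ ranges over all allocations. An allocation $B$ is $\alpha$-MMS if $V_i(B_i)\ge\alpha\mu_i$ for all $i$.
\end{definition}

\textbf{Ordered systems.} An agent with $k+1$ goods gets more than her share. The difficulty lies with the $n-r$ agents who receive only $k$ goods, and we are free to choose who they are.

\begin{definition}
Let $1\le s\le n$. A \emph{system} consists of non-increasing functions $d_1,\dots,d_n$ on the set of \emph{positions} $[ks]$, each with $\sum_p|d_i(p)|\le1$. A \emph{split} is a partition $(S_1,\dots,S_s)$ of $[ks]$ into sets of size $k$. Let $\nu_i$ be the maximum of $\min_bd_i(S_b)$ over all splits. A \emph{plan} is a split together with distinct agents $i_1,\dots,i_s$. Its \emph{loss} is $\max_b\,(\nu_{i_b}-d_{i_b}(S_b))$.
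\end{definition}

Clearly $-1\le\nu_i\le1/s$. The \emph{system of an instance} has $s=n-r$, and $1+d_i(p)$ is the value of the $p$-th best good of agent $i$. It is a system by Lemma~\ref{lem:normal}.

\begin{lemma}\label{lem:share}
In the system of an instance, $\mu_i=k+\nu_i$. Every bundle of $k+1$ goods is worth more than $\mu_i$ to agent $i$.
\end{lemma}

\begin{proof}
Since $V_i$ is leveled, all bundles of a partition attaining $\mu_i$ have at least $k$ goods. So we can choose $s$ of them with exactly $k$ goods, which proves the second claim. Replacing the $p$-th best good of their union by position $p$ gives a split that shows $k+\nu_i\ge\mu_i$. Conversely, split the best $ks$ goods optimally and divide the rest into $r$ bundles of size $k+1$. This shows $\mu_i\ge k+\nu_i$.
\end{proof}

We will twice use the following fact. If numbers $e_1\ge e_2\ge\dots\ge0$ are dealt cyclically to $q$ sets, then each set receives a total of at most
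\begin{equation}\label{eq:deal}
e_1+\frac{e_2+e_3+\cdots}{q}.
\end{equation}
Indeed, the first set receives the most, and $e_{1+tq}$ is at most the average of $e_{2+(t-1)q},\dots,e_{1+tq}$.

\section{EFX and Approximate MMS Guarantees}

We first show that any plan yields an EFX and Pareto optimal allocation at no further loss. We then give the counter-examples behind the lower bound of Theorem~\ref{thm:main}, followed by the two existence results.

\textbf{Description of the algorithm.} The split is read as a picking sequence for the agents of the plan. Every other agent takes $k+1$ of the remaining goods. A final step improves the allocation without changing the bundle sizes.

\begin{algorithm}[ht]
\caption{From a plan to an allocation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An additive leveled instance and a plan $(S_b,i_b)_{b\in[s]}$ for its system
\STATE For $p=1,\dots,ks$, the agent $i_b$ with $p\in S_b$ takes her best available good.
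\STATE Each other agent receives $k+1$ of the remaining goods.
\STATE Consider the allocations with the same bundle sizes in which none of $i_1,\dots,i_s$ is worse off. Return one that maximizes the total value of $i_1,\dots,i_s$ and, subject to this, the total value of the other agents.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:efx}
Algorithm~\ref{alg} returns an EFX and Pareto optimal allocation $B$. It satisfies $\mu_{i_b}-V_{i_b}(B_{i_b})\le\nu_{i_b}-d_{i_b}(S_b)$ for all $b$, and every other agent gets at least her maximin-share.
\end{theorem}

\begin{proof}
At turn $p$, one of the picker's $p$ best goods is still available. The claims on values therefore follow from Lemma~\ref{lem:share}.

Since valuations are leveled, EFX can fail only if an agent $i$ with $k$ goods prefers $B_j\setminus\{g\}$ to $B_i$, where $|B_j|=k+1$. Exchanging these two sets would increase the first objective of step~3. In a Pareto improvement nobody has fewer goods, so all sizes stay the same. It would thus also contradict step~3.
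\end{proof}

\subsection{Counter-Examples}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_1>0$ such that $\varepsilon(n,k)\ge\kappa_1/(k\,n^{160/k}\ln^2n)$ for all $n\ge4$ and $k\ge3$.
\end{theorem}

The proof uses two constructions, both with $m=kn$. The next lemma turns them into leveled instances.

\begin{lemma}\label{lem:embed}
Let $m=kn$, $0<\gamma\le W$ and $\theta\in\mathbb R$. Let $u_1,\dots,u_n:M\to\mathbb R$ satisfy $\sum_g|u_i(g)|\le W$. Suppose that
\begin{enumerate}
\item[(a)] every agent $i$ can partition $M$ into sets $S$ of size $k$ with $u_i(S)\ge\theta$, and
\item[(b)] in every allocation $B$ with all bundles of size $k$, some agent has $u_i(B_i)\le\theta-\gamma$.
\end{enumerate}
Then $\varepsilon(n,k)\ge\gamma/(3kW)$.
\end{lemma}

\begin{proof}
The valuations $V_i(g)=1+u_i(g)/(2W)$ are leveled, and $k+\theta/(2W)\le\mu_i\le k+\frac12$. If all bundles have size $k$, then some agent misses her share by at least $\gamma/(2W)$. Otherwise some agent has fewer than $k$ goods. Every set of $k$ goods is worth at least $\frac12$ more to her, so she misses her share by at least $\frac12\ge\gamma/(2W)$. Now divide by $\mu_i\le 3k/2$.
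\end{proof}

\begin{lemma}\label{lem:first}
For $n\ge4$ and $k\ge3$, we have $\varepsilon(n,k)=\Omega(1/(kn^5))$.
\end{lemma}

\begin{proof}
For $j\in[n]$, let $x_j=4(j+2nj^2)$. The sum $x_i+x_j$ determines $i+j$ and $i^2+j^2$, and hence the unordered pair $i,j$. Take $3n$ special goods with weights
\[
w(a_j)=x_j+1,\qquad w(b_j)=x_j-1,\qquad w(c_j)=-x_{j-1}-x_j,
\]
where indices are cyclic. The total weight is zero. Reducing modulo $4$ shows that a triple of weight zero has equally many $a$-goods and $b$-goods. Three $c$-goods have negative weight, so the triple has one good of each kind. It is therefore a \emph{row} $\{a_j,b_{j-1},c_j\}$ or a \emph{column} $\{a_{j-1},b_j,c_j\}$. In a partition into such triples, if $c_j$ lies in a row, then $a_j$ is used and $c_{j+1}$ also lies in a row. So the partition consists of all rows or of all columns.

Let at least two agents be row agents and at least two be column agents, with every agent of one of these kinds. For a row agent, let $e_i$ take the values $j,0,-j$ on $a_j,b_j,c_j$. For a column agent, let it take the values $0,j,-j$. A row agent has $e_i=0$ on all rows and $e_i=-1$ on all columns with $j\ge2$. The symmetric statement holds for column agents.

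Put $f_i=4nw+e_i$ and $\Lambda=3\max_{i,g}|f_i(g)|=O(n^4)$. Let $u_i=\Lambda+f_i$ on the special goods and $u_i=0$ on $(k-3)n$ further goods. Condition~(a) holds with $\theta=3\Lambda$.

Suppose that every agent gets at least $3\Lambda$. Two special goods are worth less than this, so everyone has exactly three. Since $|e_i|\le3n$ on a triple, each triple has nonnegative weight, and hence weight zero. So the triples are all rows or all columns. Two agents of the opposite kind then both need the triple containing $c_1$, which is impossible. All values are integers, so (b) holds with $\gamma=1$. Apply Lemma~\ref{lem:embed} with $W=4n\Lambda$.
\end{proof}

\begin{lemma}\label{lem:second}
For $n\ge e^{32}$ and $k\ge33$, we have $\varepsilon(n,k)=\Omega(1/(k\,n^{16/k}\ln^2n))$.
\end{lemma}

\begin{proof}
Put $t=\min(k-1,\lfloor\ln n\rfloor)\ge32$, $Q=\max(256,\lceil n^{4/t}\rceil)$ and $P=Qt$. Then $P\le256n^{1/8}\ln n\le n$ and $P=O(n^{8/k}\ln n)$.

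\textbf{The code.} Cut $[P]$ into $t$ consecutive blocks of size $Q$, and consider the $Q^t$ sets with one element in each block. Each of them shares more than $t/2$ elements with at most $2^tQ^{t/2}$ of these sets. Greedy selection gives at least $(Q/4)^{t/2}\ge Q^{3t/8}$ sets whose pairwise intersections have size at most $t/2$. The sums of their elements take at most $Qt\le Q^{t/8}$ values. Since $Q^{t/4}\ge n$, we can choose $n$ of the sets, $T_1,\dots,T_n$, with a common sum $\sigma$.

\textbf{The instance.} Let $K=3t$ and $D=8KP$. For $p\in[P]$, take goods with weights
\[
w(a_p)=K(4P+p)+1,\qquad w(b_p)=K(4P-p)-1.
\]
A \emph{pair} $\{a_p,b_p\}$ has weight $D$. The weight of any other set of these goods differs from $D$ by at least $K$. This is immediate for two goods, while one good weighs at most $5KP+1$ and three weigh at least $9KP-3$.

Let $s=P-t+2$ and
\[
D_1=K(4Pt+\sigma)+t,\qquad D_2=K(4Pt-\sigma)-t,\qquad D_3=\dots=D_s=D.
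\]
These numbers add up to the total weight $PD$. Put $\eta=t/8$ and $\tau=-s\eta$. Let $u_i=w$ on the goods $a_p,b_p$ with $p\in T_i$, and $u_i=w-1$ on those with $p\notin T_i$. Add goods $z_1,\dots,z_s$ with $u_i(z_j)=\tau-D_j$. Finally, add goods with $u_i=0$ until there are $kn$ goods.

Agent $i$ can put $z_1$ with $\{a_p:p\in T_i\}$, put $z_2$ with $\{b_p:p\in T_i\}$, and put each other $z_j$ with one remaining pair. She adds $n-s$ empty sets and fills all sets to size $k$ with goods of value zero. Thus (a) holds with $\theta=\tau-2$.

\textbf{No allocation gives everyone more than $\tau-\eta$.} Suppose that one does, and that $s'$ agents hold $z$-goods. Their values add up to at most $s\tau$. Hence $s\tau>s'(\tau-\eta)$, that is, $s'(s+1)>s^2$. So $s'=s$, and the $z$-goods have distinct owners.

Let $A_j$ be the set of $a$-goods and $b$-goods held by the owner of $z_j$. She values it above $D_j-\eta$, so $w(A_j)>D_j-\eta$. For $j\ge3$, this forces $w(A_j)\ge D$. The total weight then gives $w(A_j)<D+2\eta$, so $A_j$ is a pair. Exactly $t$ pairs are left for $A_1$ and $A_2$, and $w(A_1)+w(A_2)\le D_1+D_2$. This has two consequences. First, $|w(A_j)-D_j|<\eta$ for $j=1,2$. Second, fewer than $2\eta$ goods of $A_1\cup A_2$ have an index outside their owner's set $T_i$.

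Let $\Delta\in[-t,t]$ be the number of $a$-goods in $A_1$ minus the number of $b$-goods in $A_1$. The number $w(A_1)-D_1+t-\Delta$ is a multiple of $K$ and lies in $(-\eta,2t+\eta)$, so it is zero. Hence $A_1$ contains more than $t-\eta$ of the $a$-goods. The same argument with signs reversed shows that $A_2$ contains more than $t-\eta$ of the $b$-goods.

So more than $t-2\eta$ indices $p$ have $a_p\in A_1$ and $b_p\in A_2$. More than $t-4\eta=t/2$ of them lie in the sets $T_i$ of both owners. This contradicts the choice of the code.

Thus (b) holds with $\gamma=\eta-2\ge t/16$. Since $\sum_g|u_i(g)|\le2PD+s^2\eta\le49tP^2$, Lemma~\ref{lem:embed} gives $\varepsilon(n,k)=\Omega(1/(kP^2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $k\le32$, then $n^5\le n^{160/k}$. If $n<e^{32}$, then $n^5$ is bounded. Lemma~\ref{lem:first} covers these two cases, and Lemma~\ref{lem:second} covers the rest.
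\end{proof}

\subsection{Existence of \texorpdfstring{$(1-\frac1{4k})$}{(1-1/(4k))}-MMS}

\begin{theorem}\label{thm:explicit}
Every additive leveled instance has an EFX and Pareto optimal allocation that is exactly MMS if $k\le2$, and $(1-\frac1{4k})$-MMS if $k\ge3$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:efx}, it suffices to find a suitable plan. For $k\le1$, every plan has loss at most zero. For $k=2$, use the parts $\{p,2s+1-p\}$ with $p\le s$. In any split, one of the last $p$ positions is paired with a position that is at least $p$. Hence $\nu_i\le d_i(p)+d_i(2s+1-p)$ for every $i$.

Let $k\ge3$ and $\delta_i=(k+\nu_i)/(4k)>0$. Say that agent $i$ \emph{accepts} $S$ if $d_i(S)\ge\nu_i-\delta_i$. We need a plan whose agents accept their parts. We drop the index $i$ when the agent is fixed.

\textbf{Case 1: $s\le2$.} For $s=1$ there is only one split. For $s=2$, one agent proposes her optimal split and another chooses a part.

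\textbf{Case 2: $s=3$.} Let $R=\{1\}\cup\{2k+2,\dots,3k\}$. Two parts of an optimal split avoid position $1$. Mapping their union in order onto $\{2,\dots,2k+1\}$ does not lower their values. So if some agent accepts $R$, we give it to her, and two other agents cut and choose the rest. Assume from now on that nobody accepts $R$.

Take an optimal split of agent $1$. Agents $2$ and $3$ each accept at least one of its parts. If they accept distinct parts, we are done. Otherwise both accept only the same part $Z$; call the other parts $X$ and $Y$. We give $X$ to agent $1$. Agent $3$ values $Y\cup Z$ above $2\nu_3$, so she accepts the better half of any cut of it. It remains to cut $Y\cup Z$ into two sets of size $k$ that agent $2$ accepts.

For agent $2$, we have $d(X),d(Y)<\nu-\delta$, and so $d(Z)>\nu+2\delta$. Therefore
\[
3\delta<d(Z)-d(X)\le1-d^-(Y\cup Z).
\]
Since $d^-(Y)>\delta-\nu$, we get $1+\nu>4\delta=1+\nu/k$. Thus $\nu>0$, $\delta>\frac14$ and $d^-(Y\cup Z)<\frac14$. Let $U=\{2,\dots,3k\}$. As she rejects $R$,
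\[
d(1)-d^-(U)\le d(R)<\nu-\delta<d^+(U)-\tfrac14 .
\]
Together with $d^+(U)+d^-(U)\le1-|d(1)|$, this gives $d(1)<\frac38$. So $d$ varies by less than $\frac58<3\delta$ on $Y\cup Z$. Deal these positions, in order, alternately to two sets. Their values differ by less than $3\delta$ and add up to more than $2\nu+\delta$. Both therefore exceed $\nu-\delta$.

\textbf{Case 3: $s\ge4$.} We give a split whose parts are accepted by everyone. The first part is $\{1,\dots,k-1,ks\}$. It is worth at least $\nu$, because it is the best $k$-set containing position $ks$. The other positions are dealt cyclically to $s-1$ parts. Let $S$ be one of these.

Put $e_1=d^-(ks)$, $e_2=d^-(ks-1)$ and $E=d^-([ks-2])$. By~\eqref{eq:deal}, $d(S)\ge-e_2-E/(s-1)$. In an optimal split, choose two parts that cover the last two positions, and add the part with the largest $d^-$ among the others. These three parts have total $d^-$ at least $H=e_1+e_2+E/(s-2)$. Hence $3\nu\le d^+([ks])-H$. Adding any fourth part gives the same bound for $4\nu$. Since $4-\frac1k$ lies between $3$ and $4$,
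\[
\Big(4-\frac1k\Big)\nu\le d^+([ks])-H\le1-2(e_1+e_2)-\frac{s-1}{s-2}E\le1-4e_2-\frac{4E}{s-1}\le1+4d(S).
\]
Here we used $e_1\ge e_2$ and $(s-1)^2\ge4(s-2)$. Rearranging gives $d(S)\ge\nu-\delta$.
\end{proof}

\subsection{Existence of \texorpdfstring{$\big(1-O(\frac{1}{k\,n^{1/(40k)}\log^2n})\big)$}{Asymptotically Better Approximate }-MMS}

\begin{theorem}\label{thm:upper}
There is an absolute constant $\kappa_2$ such that every additive leveled instance with $n\ge2$ and $k\ge3$ has an EFX and Pareto optimal allocation that is $\big(1-\kappa_2/(k\,n^{1/(40k)}\ln^2n)\big)$-MMS.
\end{theorem}

Each agent will describe the parts of a nearly optimal split by labels from a small set. The following form of Feige's argument~\cite{Feige} then finds distinct agents for all parts of one split.

\begin{lemma}\label{lem:popular}
Suppose that each of $n$ agents has a list of $s$ labels from a set $\mathcal L$, and that $n>(s-1)|\mathcal L|$. Then there are an agent $i$ and distinct agents $i_1,\dots,i_s$ such that, for each $b$, the $b$-th label of $i$ occurs in the list of $i_b$.
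\end{lemma}

\begin{proof}
Call a label rare if at most $s-1$ agents list it. Fewer than $n$ agents list a rare label. Let $i$ be an agent who lists none, and choose $i_1,\dots,i_s$ greedily.
\end{proof}

\textbf{Parts made of few intervals.} We identify position $p$ with the real interval $(p-1,p]$, so that a function on positions becomes a step function. We write $|X|$ for the length of a union of intervals and ignore endpoints. Let $f$ be a non-increasing step function on an interval $I$. Let $F_I(x)$ be its integral over the initial segment of $I$ of length $x$.

\begin{definition}
A \emph{request} on $I$ is a finite family $(c_b,y_b)_{b\in J}$ of lengths $c_b>0$ and values $y_b$ such that
\[
c(J)=|I|,\qquad y(J)=F_I(|I|),\qquad y(A)\le F_I(c(A))\quad\text{for all }A\subseteq J.
\]
A set $A$ with $\emptyset\ne A\ne J$ is \emph{tight} if its inequality is an equality.
\end{definition}

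The lengths and integrals of the nonempty parts of a partition of $I$ form a request. A request can be \emph{cut} at a tight set $A$. The indices in $A$ form a request on the initial segment of length $c(A)$, and the other indices form a request on the rest of $I$. The latter holds because, for $A'\subseteq J\setminus A$,
\[
y(A')=y(A\cup A')-y(A)\le F_I(c(A)+c(A'))-F_I(c(A)).
\]

\begin{lemma}\label{lem:intervals}
For every request on $I$, there is a partition $(X_b)_{b\in J}$ of $I$ with $|X_b|=c_b$ and $\int_{X_b}f=y_b$ in which each $X_b$ is a union of at most $2\log_2|J|+1$ intervals.
\end{lemma}

\begin{proof}
If $|J|=1$, the only index receives $I$. Otherwise choose an index $b$, by a rule given below. The initial segment of length $c_b$ has integral at least $y_b$. The final segment of that length has integral at most $y_b$, by the inequality for $J\setminus\{b\}$. So, for some $x\in[0,c_b]$, the initial segment of length $x$ and the final segment of length $c_b-x$ together have integral $y_b$.

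For $\lambda\in[0,1]$, consider giving $b$ the initial segment of length $\lambda x$ and the final segment of length $\lambda(c_b-x)$. We remove them from $I$ and subtract their length and integral from $c_b$ and $y_b$. The two equalities of a request are preserved, and its inequalities depend continuously on $\lambda$. Take the largest $\lambda$ for which they all hold. If $\lambda=1$, then $b$ is fully served and we delete it. Otherwise some set is tight, and we cut there. In both cases we are left with requests on strictly smaller index sets, and we recurse.

The rule is to choose an index of the current request that has been chosen least often so far. Fix $b$ and follow the decreasing chain of index sets containing it. Let $J_t$ be the first set of this chain, if any, whose members have all been chosen at least $t$ times. By the rule, they have then been chosen exactly $t$ times. Passing from $J_t$ to $J_{t+1}$ thus takes at least $|J_{t+1}|$ steps, and each step loses an index. Hence $|J_{t+1}|\le|J_t|/2$.

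If $b$ is chosen a $(t+1)$-th time, then $2\le|J_t|\le|J|/2^t$. So $b$ is chosen at most $\log_2|J|$ times. It receives at most two intervals each time, and at most one at the end.
\end{proof}

The next lemma is the rounding of Shmoys and Tardos~\cite{ST}. We include its short proof.

\begin{lemma}\label{lem:round}
Let $I$ be a set of positions. Let $x_{bp}\ge0$ satisfy $\sum_bx_{bp}=1$ for all $p\in I$, and let each $c_b=\sum_px_{bp}$ be an integer. There is a random partition $(S_b)$ of $I$ with $\Pr[p\in S_b]=x_{bp}$ such that, in every outcome, $|S_b|=c_b$ and
\[
f(S_b)\ge\sum_px_{bp}f(p)-\big(\max_If-\min_If\big)
\]
for all $b$ and all non-increasing $f$.
\end{lemma}

\begin{proof}
Cut the mass of index $b$, in order of positions, into $c_b$ slots of mass one. This gives a doubly stochastic matrix between slots and positions. By the Birkhoff--von Neumann theorem, it is the expectation of a random perfect matching. The position matched to a slot of $b$ is worth at least the average of $f$ over the next slot of $b$. The position matched to the last slot is worth at least $\min_If$, and the average over the first slot is at most $\max_If$. Summing over the slots proves the inequality.
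\end{proof}

A \emph{run} is a set of consecutive positions. We now round in many runs at once while paying the rounding error only once.

\begin{lemma}\label{lem:forest}
Let $I_1,I_2,\dots$ be finitely many disjoint runs, on each of which $f$ is non-increasing and varies by at most $\delta$. For every partition $(P_b)$ of their union, there is a partition $(S_b)$ of the union with $|S_b|=|P_b|$ and $f(S_b)\ge f(P_b)-\delta$, in which each nonempty $S_b\cap I_l$ is a union of at most $2\log_2|I_l|+1$ runs.
\end{lemma}

\begin{proof}
A \emph{configuration} divides each $I_l$ into runs, called cells, and places a request on each cell, subject to two conditions.
\begin{itemize}
\item If $P_b\cap I_l\neq\emptyset$, then $b$ occurs in exactly one cell of $I_l$, with length $|P_b\cap I_l|$. Otherwise it occurs in none.
\item The values of $b$ over all cells add up to $f(P_b)$.
\end{itemize}
The partition $(P_b)$ gives a configuration whose cells are the $I_l$. Take a configuration with the most cells. It has no tight set, since lengths are integers and cutting would create another cell.

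Join each index to the cells in which it occurs. We claim that this bipartite graph is a forest. Suppose that it has a cycle $b_1,C_1,b_2,\dots,b_q,C_q,b_{q+1}=b_1$. In each cell $C_j$, add $\lambda$ to the value of $b_j$ and subtract $\lambda$ from the value of $b_{j+1}$. All totals of indices and cells are preserved. As $\lambda$ grows from zero, the inequality for $\{b_1\}$ in $C_1$ eventually fails. So there is a first moment at which some set is tight. Cutting there gives a configuration with more cells, a contradiction.

Root each tree at an index. Every cell then has one parent index, and every index has at most one parent cell. In each cell, apply Lemma~\ref{lem:intervals}, and then Lemma~\ref{lem:round} with $x_{bp}=|X_b\cap(p-1,p]|$. Every index gets its requested value in expectation, so we can choose an outcome in which the parent index gets at least that value. An index then loses value only in its parent cell, and it loses at most $\delta$ there.

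A cell of $I_l$ has at most $|I_l|$ indices. The rounding gives $b$ every position with $x_{bp}=1$ and none with $x_{bp}=0$. So each interval of $X_b$ yields at most one run.
\end{proof}

\textbf{Counting the parts.} A finite set $S$ of positive integers is determined by its \emph{boundary}, the set of all $p\ge1$ such that exactly one of $p$ and $p+1$ lies in $S$. Put $A_0=16\cdot11^3$. Call $S$ \emph{$L$-simple} if its boundary points $p_1>\dots>p_q$ satisfy $q\le2k$ and $p_j\le A_0L^2/j^3$ for all $j$.

\begin{lemma}\label{lem:simple}
Let $f\ge0$ be non-increasing on $[L']$, where $L'\le L$ and $f([L'])\le1$. For $l\ge1$, let $I_l=\{p:(l-1)/L\le f(p)<l/L\}$. Suppose that $S\subseteq[L']$ has at most $k$ elements, and that each nonempty $S\cap I_l$ is a union of at most $2\log_2|I_l|+1$ runs. Then $S$ is $L$-simple.
\end{lemma}

\begin{proof}
The boundary has at most $2|S|\le2k$ points. Since $2\log_2x+1\le5x^{1/3}$ for $x\ge1$, at most $11|I_l|^{1/3}$ of them lie in $I_l$. Also, $\sum_ll\,|I_l|\le Lf([L'])+L'\le2L$. As $f(p)\le1/p$, the points $p_1,\dots,p_j$ lie in sets $I_l$ with $l\le1+L/p_j\le u$, where $u=2L/p_j$. By H\"older's inequality,
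\[
j\le11\sum_{l\le u}|I_l|^{1/3}\le11\Big(\sum_ll\,|I_l|\Big)^{1/3}\Big(\sum_{l\le u}l^{-1/2}\Big)^{2/3}\le11(8Lu)^{1/3}=\Big(\frac{A_0L^2}{p_j}\Big)^{1/3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
There is an absolute constant $\beta\in(0,1]$ such that, if $L\le\beta\,n^{1/(40k)}\ln^2n$, then at most $n^{1/5}$ sets are $L$-simple.
\end{lemma}

\begin{proof}
The boundary of an $L$-simple set with $q\ge1$ boundary points satisfies $\sum_jp_j^{1/4}\le R$, where $R=4(A_0L^2q)^{1/4}$. For $\lambda>0$, the number of ordered $q$-tuples of positive integers satisfying this inequality is at most
\[
e^{\lambda R}\Big(\sum_{p\ge1}e^{-\lambda p^{1/4}}\Big)^q\le e^{\lambda R}\Big(\int_0^\infty e^{-\lambda x^{1/4}}\,dx\Big)^q=e^{\lambda R}\Big(\frac{24}{\lambda^4}\Big)^q.
\]
For $\lambda=q/R$, this equals $(A_1L^2/q^3)^q$, where $A_1=24\cdot256\,eA_0$. Each boundary has $q!$ orderings, so there are at most $(A_1L^2)^q/(q!)^4$ boundaries of size $q$. With $z=n^{1/(40k)}$, the total is at most
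\[
\sum_{q=0}^{2k}\frac{(A_1L^2)^q}{(q!)^4}\le z^{4k}\Big(\sum_{q\ge0}\frac{(A_1L^2/z^2)^{q/4}}{q!}\Big)^4\le n^{1/10}\exp\big(4A_1^{1/4}\sqrt\beta\,\ln n\big).
\]
Choose $\beta$ with $4A_1^{1/4}\sqrt\beta\le1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By enlarging $\kappa_2$ and using Theorem~\ref{thm:explicit}, we may assume that $n$ exceeds any given absolute constant. Let $L=\lfloor\beta\,n^{1/(40k)}\ln^2n\rfloor$. We show that every system, for every $s\le n$, has a plan with loss at most $4/L$. The theorem then follows from Theorem~\ref{thm:efx}, since $\mu_i\ge k-1\ge k/2$. For $s=1$ there is nothing to prove, so let $s\ge2$. All asymptotic estimates below are uniform in $k$ and $s$.

\textbf{Case 1: $s\le2L$ and $k\le(\ln n)^{3/4}$.} Each agent lists the parts of an optimal split as her labels. There are $\binom{ks}{k}\le(2eL)^k$ possible labels, and
\[
s(2eL)^k\le(2eL)^{k+1}\le n^{1/20}(2e\ln^2n)^{k+1}\le n^{1/20+o(1)}<n.
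\]
Lemma~\ref{lem:popular} gives a plan with loss at most zero.

\textbf{Case 2: $s\le2L$ and $k>(\ln n)^{3/4}$.} Subtract from each $d_i$ its median $d_i(\lceil ks/2\rceil)$. This does not increase $\sum_p|d_i(p)|$, and it does not change the loss of any plan. Call the first $\min(L,\lceil ks/2\rceil)$ positions the \emph{head}, the last $\min(L,\lfloor ks/2\rfloor)$ positions the \emph{tail}, and the remaining run $I$ the \emph{middle}. Each $d_i$ is nonnegative on the head and nonpositive on the tail. If $I\ne\emptyset$, then the head and tail have $L$ positions each, and $d_i$ varies on $I$ by at most
\begin{equation}\label{eq:range}
d_i(L)+|d_i(ks-L+1)|\le1/L.
\end{equation}
If $I=\emptyset$, the steps below that concern the middle are omitted. Fix an agent $i$ and an optimal split $(P_b)$ for her.

\emph{Head and tail.} Divide the head into the runs on which $\lfloor L|d_i|\rfloor$ is constant. Apply Lemma~\ref{lem:forest} with $\delta=1/L$ to the restriction of $(P_b)$ to the head, and call the result $(H^i_b)$. Do the same on the tail to obtain $(T^i_b)$. By Lemma~\ref{lem:simple}, each $H_b^i$ is $L$-simple. So is each $T_b^i$ when positions are counted from the end, by the same lemma applied to $|d_i|$.

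\emph{Middle.} Let $h=\max(1,k-2L)$. Every nonempty $P_b\cap I$ has at least $h$ positions. For a function $f$ on $I$, let $\bar f$ be obtained by replacing its first $h$ values by their average and its last $h$ values by theirs. If $h=1$, this changes nothing. If $h>1$, the two groups are disjoint, because $|I|\ge2k-2L\ge2h$.

The function $\bar d_i$ is non-increasing and satisfies $|\bar d_i|\le1/h$. It has the same total as $d_i$ on $I$, and the same prefix sums at all integer lengths in $[h,|I|-h]$. Hence the lengths and $d_i$-values of the nonempty sets $P_b\cap I$ form a request for $\bar d_i$. Lemma~\ref{lem:intervals} gives a partition $(X^i_b)$ of $I$, with $X^i_b$ empty if $P_b\cap I$ is, in which each part has at most $\omega=2\log_2(2L)+1$ intervals. Altogether, for every $b$,
\begin{equation}\label{eq:parts}
|H_b^i|+|X_b^i|+|T_b^i|=k,\qquad d_i(H_b^i)+\int_{X_b^i}\bar d_i+d_i(T_b^i)\ge\nu_i-\frac2L.
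\end{equation}

\emph{Labels.} The $b$-th label of agent $i$ consists of $H_b^i$, $T_b^i$, and the list of endpoints of the intervals of $X_b^i$, each rounded down to a multiple of $h/(2\omega L)$. If two such unions of intervals have the same list, then their symmetric difference has length at most $h/L$. So their integrals under any $\bar d_j$ differ by at most $1/L$.

Since $ks/h\le2L(2L+1)$, there are $\exp(O(\log^2L))$ lists. In the present case $\log L=O((\ln n)^{1/4})$, so this number and $s$ are both $n^{o(1)}$. By Lemma~\ref{lem:count}, there are at most $n^{2/5+o(1)}$ labels. Lemma~\ref{lem:popular} therefore applies and gives agents $i$ and $i_1,\dots,i_s$. Using~\eqref{eq:parts} for the part of $i_b$ that carries the $b$-th label of $i$, we get
\[
d_{i_b}(H_b^i)+\int_{X_b^i}\bar d_{i_b}+d_{i_b}(T_b^i)\ge\nu_{i_b}-\frac3L .
\]

\emph{Rounding.} For $p\in I$, let $x_b(p)=|X_b^i\cap(p-1,p]|$. The averaged functions satisfy $\sum_b\bar x_b(p)=1$, and $\sum_p\bar x_b(p)=|X_b^i|$ is an integer. Moreover, for every agent $j$,
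\[
\sum_{p\in I}\bar x_b(p)\,d_j(p)=\sum_{p\in I}x_b(p)\,\bar d_j(p)=\int_{X_b^i}\bar d_j.
\]
Apply Lemma~\ref{lem:round} to $(\bar x_b)$, and let $(Y_b)$ be any outcome. The sets $S_b=H_b^i\cup Y_b\cup T_b^i$ form a split. By~\eqref{eq:range}, $d_{i_b}(S_b)\ge\nu_{i_b}-4/L$.

\textbf{Case 3: $s>2L$.} Let $U$ consist of the first $L(k-1)$ positions and the last $L$ positions. Restricting the $d_i$ to $U$ gives a system with $L$ parts. Its maximin values are at least the $\nu_i$. To see this, choose $L$ parts of an optimal split that cover the last $L$ positions, and map their other positions in order onto $[L(k-1)]$. By Cases 1 and 2, we can divide $U$ among $L$ distinct agents with loss at most $4/L$.

Deal the positions outside $U$ cyclically to $s-L$ parts, and give these to any $s-L$ further agents. Each such position is followed by at least $L$ others, so $d_i^-\le1/L$ there. By~\eqref{eq:deal}, every agent values each of these parts at least $-1/L-1/(s-L)\ge-2/L$. Since $\nu_i\le1/s<1/L$, their loss is at most $3/L$.
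\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:explicit} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

\begin{remark}
The mechanism analyzed in~\cite{AKM,CC} is truthful and runs in polynomial time for additive valuations. We claim neither property for our allocations. The lower bound in Theorem~\ref{thm:main} applies to all allocations, whether or not they are EFX.
\end{remark}

\section{Conclusion and Discussion}

For additive leveled valuations with $n\ge4$ and $k\ge\max(3,\ln n)$, we determined the worst-case MMS loss up to a constant factor. It is $\Theta(1/(k\log^2n))$, also when EFX and Pareto optimality are required. For smaller $k\ge3$, our two bounds have the same form but different constants in the exponent of $n$. It remains open to find the exact exponent for fixed $k$, and to decide whether the asymptotic guarantee can be reached in polynomial time.

\end{document}
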